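# Variable Elimination in the Pauli Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of bounded-width factors have Fourier spectra concentrated on low degrees. We prove a non-commutative form of this fact. Fix $k\ge2$, and let $H$ be a sum of positive semidefinite terms, each acting on at most $k$ of $n$ qubits. The number, strength and arrangement of the terms are arbitrary. We show that $e^{-H}$ and the projector onto $\ker H$ are within $\epsilon$, in normalized Frobenius norm, of operators of Pauli degree $O_k(\log^k(1/\epsilon))$. The classical rate $\log(1/\epsilon)$ fails for $k\ge3$: degree $\Omega_k(\log^{k-1}(1/\epsilon))$ can be necessary. The proof gives a deterministic classical algorithm that estimates $2^{-n}\operatorname{Tr}e^{-H}$ and $2^{-n}\dim\ker H$ to additive error $\epsilon$, in time polynomial in the input size and quasi-polynomial in $1/\epsilon$.

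## 1. Introduction

Computing a partition function is a basic task in both probabilistic inference and many-body physics. Most efficient methods need a simple interaction graph or weak interactions. Xue et al. (2016) studied a third source of structure. They showed that a product of $[0,1]$-valued factors of bounded width, under a gap condition, has a low-degree Fourier approximation on any graph. They then used truncated Fourier expansions as the messages of variable elimination. Their theorem extends work of Linial et al. (1993), and both rest on the switching lemma of Håstad (1987).

In a quantum model the factors do not commute. Their product becomes the Gibbs operator $e^{-H}$. A CNF formula becomes an instance of quantum $k$-SAT (Bravyi, 2006), with solution space $\ker H$. The Fourier basis becomes the Pauli basis (Montanaro & Osborne, 2010). The classical proof does not transfer, because it assigns values to variables, and in general no basis diagonalizes all the terms.

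Pauli concentration is known for classes of shallow circuits (Nadimpalli et al., 2024). Rouzé et al. (2024) prove a junta theorem for operators of bounded influence, with a size bound exponential in $1/\epsilon$. Classical algorithms for quantum partition functions typically assume high temperature or a zero-free region (Harrow et al., 2020; Putterman et al., 2026), or dense interactions (Bravyi et al., 2022). Additive estimation of $2^{-n}\operatorname{Tr}e^{-H}$ is a standard task for the one-clean-qubit model (Knill & Laflamme, 1998; Chowdhury et al., 2021). It is hard for that model when terms act on logarithmically many qubits (Brandão, 2008).

In this paper we treat every Hamiltonian with positive semidefinite terms of constant width $k\ge2$. Write $L=\lceil\log_2(1/\epsilon)\rceil$, and measure error in normalized Frobenius norm.

* The operator $e^{-H}$ has an $\epsilon$-approximation of degree $O(L^k)$. The projector onto $\ker H$ has one that acts on only $O(L^k)$ qubits.
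* Degree $\Omega(L^{k-1})$ can be necessary. Our bound is therefore optimal up to one factor of $L$.
* Both approximations can be computed deterministically in time $2^{O(L^k)}$ times a polynomial in the input size.

We know of no earlier polylogarithmic degree bound, or quasi-polynomial algorithm, in this generality. The closest classical result is the DNF sparsification of Gopalan et al. (2013). As in Xue et al., the error is additive, so it is informative when $2^{-n}\operatorname{Tr}e^{-H}$ is not too small.

In place of the switching lemma, we show that all but a few qubits are weakly coupled once $H$ is changed by an operator of small rank. This operator may have huge norm, but its small rank ensures that it barely moves $e^{-H}$.

## 2. Preliminaries

### 2.1 Quantum Graphical Models

We write $X\preceq Y$ when $Y-X$ is positive semidefinite. An operator *acts on* a set of qubits if it is the identity on all other qubits.

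**Definition 1.** A *model of width $k$* is a sum $H=\sum_a h_a$ in which each $h_a\succeq0$ acts on a set $S_a$ of at most $k$ qubits. The orthogonal projector onto $\ker H$ is denoted $\Pi_H$.

The inverse temperature is absorbed into the terms. Any local Hamiltonian takes this form after subtracting from each term its least eigenvalue. Classically, this scales each factor to have maximum 1.

Let $\tau=2^{-n}\operatorname{Tr}$, $\|X\|_p=\tau(|X|^p)^{1/p}$ and $\operatorname{rk}X=2^{-n}\operatorname{rank}X$. The operator norm is $\|X\|$. The norms $\|\cdot\|_p$ increase with $p$ and satisfy Hölder's inequality. Since $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, invertible operators satisfy

$$\|X^{-1}-Y^{-1}\|_2\le\big(\|X^{-1}\|+\|Y^{-1}\|\big)\sqrt{\operatorname{rk}(X-Y)}.\tag{1}$$

Throughout, $k\ge2$ is fixed, $0<\epsilon\le1/2$, and all constants depend only on $k$. In algorithmic statements the terms have entries in $\mathbb Q(i)$, and $|H|$ is the bit length of the input.

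### 2.2 The Pauli Transformation

Every operator has a unique expansion $X=\sum_P\hat X(P)P$ over the strings $P\in\{I,\sigma^x,\sigma^y,\sigma^z\}^{\otimes n}$. It satisfies $\hat X(P)=\tau(PX)$ and $\|X\|_2^2=\sum_P|\hat X(P)|^2$. The *degree* of a string is its number of non-identity positions. For diagonal operators this is the Hadamard–Fourier expansion.

For a set $T$ of qubits, let $E_TX$ be the average of $PXP$ over the $4^{|T|}$ strings acting on $T$. This is the normalized partial trace over $T$. It is the quantum elimination step, and it deletes every string that is not the identity on $T$. The map $E_T$ preserves $\preceq$ and commutes with multiplication by operators acting outside $T$. Keeping one term of the average gives

$$X\preceq4^{|S\cap T|}E_TX\qquad\text{for }X\succeq0\text{ acting on }S.\tag{2}$$

Let $\Gamma$ consist of the two rays $1+t(-1\pm i)$, $t\ge0$, oriented upward. For $x\ge0$ and $z\in\Gamma$,

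$$|z+x|\ge\frac{1+x}{\sqrt2},\qquad e^{-x}=\frac1{2\pi i}\int_\Gamma\frac{e^z}{z+x}\,dz,\qquad\frac1{2\pi}\int_\Gamma|e^z|\,|dz|<2.\tag{3}$$

Thus an approximation of $(z+H)^{-1}$ along $\Gamma$ gives an approximation of $e^{-H}$ with at most twice the error.

## 3. Low Degree Concentration of Pauli Coefficients

We begin with the classical benchmark.

**Theorem 1** (Linial et al., 1993; Mansour, 1995). *A CNF of width $k$ is within $\epsilon$ in $L^2$ of a polynomial of degree $O(kL)$.*

The same bound holds for $e^{-H}$ when all terms are diagonal. Indeed, thresholding each factor at an independent uniform level writes the product as an average of CNFs. Our main result allows arbitrary terms.

**Theorem 2 (Main).** *Let $H$ be a model of width $k$.*

*(a) There are a set $J$ of $O(L^k)$ qubits and an operator $F$ such that $\|e^{-H}-F\|_2\le\epsilon$, and every string of $F$ has $O(L)$ non-identity positions outside $J$.*

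*(b) There is a projector $\Pi'\preceq\Pi_H$, acting on $O(L^k)$ qubits, such that $\|\Pi_H-\Pi'\|_2\le\epsilon$.*

*In particular, both $e^{-H}$ and $\Pi_H$ are within $\epsilon$ of operators of degree $O(L^k)$.*

The exponent has to grow with $k$.

**Theorem 3.** *For $k\ge3$ and all sufficiently small $\epsilon$, there is a model $H$ of width $k$ such that every $F$ with $\|\Pi_H-F\|_2\le\epsilon$ has degree $\Omega(L^{k-1})$. The same holds for $e^{-\beta H}$ when $\beta$ is large.*

Theorem 3 is proved in Section 5. Theorem 2 uses two lemmas whose proofs are in the supplementary materials. The first plays the role of the switching lemma.

**Lemma 1 (Heavy qubits).** *There are constants $C_1,c_1>0$ with the following property. For every model $H$ of width $k$ and every integer $r\ge C_1$, there are a set $J$ with $|J|\le C_1r^k$ and an operator $R\succeq0$ acting on $J$, with $\operatorname{rk}R\le e^{-2c_1r}$, such that*

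$$\sum_{a:\,i\in S_a}E_{J^c}h_a\preceq\frac{C_1}{r}\,(I+M+R)\quad\text{for every }i\notin J,\qquad\text{where }M=E_{J^c}H.$$

*The operator $R$ is the positive part of a sum of rational terms of width $k$ on $J$. This sum and $J$ can be computed in time $\operatorname{poly}(|H|,r)$.*

The second says that weakly coupled qubits cause small fluctuations, however large the system they are coupled to. Put $\kappa=4k\cdot16^k$.

**Lemma 2 (Concentration).** *Let $B$ be a set of qubits. Let $Y_a\succeq0$ act on $B\cup T_a$, where $T_a\cap B=\emptyset$ and $|T_a|\le k$, and put $\mu_a=E_{B^c}Y_a$. Suppose that*

$$\sum_a\mu_a\preceq I,\qquad\sum_{a:\,i\in T_a}\mu_a\preceq\theta I\quad\text{for every }i\notin B.$$

*Then $\Delta=\sum_a(Y_a-\mu_a)$ satisfies*

$$\tau\big(\mathbf 1[\Delta<-\tfrac12]\big)\le e^{-1/(16\kappa\theta)},\qquad\|\Delta\|_p\le2\sqrt{\kappa\theta p}\quad\text{for }1\le p\le\frac1{\kappa\theta}.$$

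Given $J,M,R$ from Lemma 1, define

$$H_0=M+R,\qquad W=H-M,\qquad K=(I+H_0)^{1/2},\qquad\Delta=K^{-1}WK^{-1}.$$

Lemma 2 applies to this $\Delta$, with $B=J$, $Y_a=K^{-1}h_aK^{-1}$ and $\theta=C_1/r$. Since $H+R=H_0+W$, we expand its resolvent around $H_0$:

$$G_\ell(z)=\sum_{j=0}^{\ell-1}(z+H_0)^{-1}\big(-W(z+H_0)^{-1}\big)^j.\tag{4}$$

**Lemma 3.** *Let $C_2=256\kappa C_1$. If $\ell\ge1$ and $r\ge4C_2\ell$, then for all $z\in\Gamma$,*

$$\|(z+H)^{-1}-G_\ell(z)\|_2\le3e^{-c_1r}+9\,(C_2\ell/r)^{\ell/2}.$$

*Proof.* By (1) and (3), replacing $H$ by $H+R$ changes the resolvent by at most $3e^{-c_1r}$.

Put $s=\frac14\sqrt{C_2\ell/r}\le\frac18$. Lemma 2 gives $\|\Delta\|_{4\ell}\le s$. By Markov's inequality, the spectral projector $Q=\mathbf 1[|\Delta|>\frac14]$ has $\tau(Q)\le(4s)^{4\ell}$. Define

$$\Delta'=\Delta(I-Q),\qquad H'=H_0+K\Delta'K,\qquad V=K(z+H_0)^{-1}K.$$

We have $\|K^{-1}\|\le1$, $\|\Delta'\|\le\frac14$ and, by (3), $\|V\|\le\sqrt2$. Therefore

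$$(z+H')^{-1}=K^{-1}\sum_{j\ge0}V(-\Delta'V)^jK^{-1},\qquad G_\ell(z)=K^{-1}\sum_{j<\ell}V(-\Delta V)^jK^{-1},$$

and the infinite sum has operator norm at most 3. We pass from $(z+H+R)^{-1}$ to $G_\ell(z)$ in three steps.

1. The difference $H+R-H'=K\Delta QK$ has normalized rank at most $\tau(Q)$. By (1), passing to $(z+H')^{-1}$ costs at most $5(4s)^{2\ell}$.
2. Dropping the terms with $j\ge\ell$ costs at most $3\|(\Delta'V)^\ell\|_2\le3(\sqrt2s)^\ell$, by Hölder's inequality.
3. In term $j<\ell$, replace the factors $\Delta'$ by $\Delta$ one at a time. Each of the $j$ differences has $j+1$ factors $V$, one factor $Q$, and $j$ factors equal to $\Delta$ or $\Delta'$. Since $\frac14+\frac j{4\ell}\le\frac12$, Hölder's inequality bounds the total cost by
$$\sum_{j\ge1}j(\sqrt2)^{j+1}s^j\,\|Q\|_4\le\|Q\|_4\le(4s)^\ell.$$

The three costs sum to at most $9(4s)^\ell$. ∎

We can now prove the main theorem.

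*Proof of Theorem 2.* (a) Take $\ell=L+6$. Choose $r=O(L)$ with $r\ge4C_2\ell$ and $6e^{-c_1r}\le\epsilon/2$. By Lemma 3 and (3), the operator

$$F=\frac1{2\pi i}\int_\Gamma e^zG_\ell(z)\,dz$$

is within $\epsilon/2+18\cdot2^{-\ell}\le\epsilon$ of $e^{-H}$. In (4), $H_0$ acts on $J$ and $W$ has degree at most $k$. So every string of $F$ has at most $k\ell$ non-identity positions outside $J$.

(b) Choose $\beta$ so large that, for every set $T$, all positive eigenvalues of $E_TH$ exceed $2/\beta$. Apply Lemma 1 to $\beta H$, obtaining $J,R,K,\Delta$, and write $\bar H=E_{J^c}H$. Then

$$K^2=I+\beta\bar H+R,\qquad I+\beta H+R=K(I+\Delta)K.$$

Let $Q=\mathbf 1[\Delta<-\frac12]$ and $\mathcal V=\ker H\cap\ker R\cap\ker(QK)$. Every unit vector $\psi\in\mathcal V$ satisfies

$$1=\langle K\psi,(I+\Delta)K\psi\rangle\ge\tfrac12\|K\psi\|^2\ge\tfrac\beta2\langle\psi,\bar H\psi\rangle.$$

So $\mathcal V$ meets $(\ker\bar H)^\perp$ only in zero, and $\dim\mathcal V\le\dim\ker\bar H$. On the other hand, (2) gives $H\preceq4^k\bar H$, so $\ker\bar H\subseteq\ker H$. Hence $\Pi'=\Pi_{\bar H}$ acts on $J$, lies below $\Pi_H$, and satisfies

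$$\|\Pi_H-\Pi'\|_2^2=\tau(\Pi_H-\Pi')\le\operatorname{rk}R+\tau(Q)\le e^{-2c_1r}+e^{-r/(16\kappa C_1)}.$$

This is at most $\epsilon^2$ for a suitable $r=O(L)$. ∎

## 4. Variable Elimination in the Pauli Domain

Theorem 2 already justifies truncation by degree, one of the two rules used by Xue et al. Take an integer $N\ge\max(1,\|H\|^2/\epsilon)$. Starting from $I$, multiply $N$ times by $I-H/N$, and after each multiplication delete all strings of degree above $d=O(\log^k(2N/\epsilon))$.

Both operations are contractions in $\|\cdot\|_2$. Compared with $e^{-tH/N}$, step $t$ adds error at most $\|H\|^2/(2N^2)$ from discretization and $\epsilon/(2N)$ from truncation. The output is therefore within $\epsilon$ of $e^{-H}$.

This procedure stores $n^{O(d)}$ coefficients, and it slows down as the temperature falls. To avoid both problems, we first eliminate almost all qubits, term by term.

**Theorem 4.** *Given a model $H$ of width $k$, one can find in time $\operatorname{poly}(|H|,1/\epsilon)$ a set $J$ of $O(\epsilon^{-2k})$ qubits such that $M=\sum_aE_{J^c}h_a$ satisfies $\|e^{-H}-e^{-M}\|_2\le\epsilon$.*

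*Proof.* Use Lemma 3 with $\ell=1$. By (1), $G_1(z)=(z+M+R)^{-1}$ is within $3e^{-c_1r}$ of $(z+M)^{-1}$. By (3), the total error is $O(r^{-1/2})$. Take $r=O(\epsilon^{-2})$. ∎

Note that $M$ is again a model of width $k$.

**Theorem 5.** *There is a deterministic algorithm that, given a model $H$ of width $k$, outputs the Pauli expansions of operators within $\epsilon$ of $e^{-H}$ and of $\Pi_H$ in $\|\cdot\|_2$. It runs in time $\operatorname{poly}(|H|)\cdot2^{O(L^k)}$.*

*Proof.* It suffices to achieve error $O(\epsilon)$. We first treat $e^{-H}$.

1. Use Theorem 4 to reduce to $n'=O(\epsilon^{-2k})$ qubits.
2. Apply Lemma 1 to the reduced model, with $r$ and $\ell$ as in the proof of Theorem 2(a).
3. Choose rational points $z_j\in\Gamma$ and weights $w_j$, with $\sum_j|w_j|=O(1)$, such that $|e^{-x}-\sum_jw_j/(z_j+x)|\le\epsilon$ for all $x\ge0$. A Riemann sum with $\operatorname{poly}(1/\epsilon)$ points suffices, because the integrand in (3) is Lipschitz and decays exponentially, uniformly in $x$.
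4. Output $\sum_jw_jG_\ell(z_j)$, evaluating (4) by multiplying Pauli expansions.

Lemma 3 bounds the error by $O(\epsilon)$. Every operator in step 4 has at most $4^{|J|}(4n')^{k\ell}=2^{O(L^k+L^2)}$ strings, and $k\ge2$. The matrices $R$ and $(z_j+H_0)^{-1}$ have dimension $2^{|J|}$. Since $\log(1+\|W\|)\le\operatorname{poly}(|H|)$, it is enough to compute them to $\operatorname{poly}(|H|,L)$ bits. Standard linear algebra does this within the stated time.

For $\Pi_H$ we use an integrality argument of Lück (1994). Scale $H$ to have Gaussian integer entries, and let $\Lambda\ge2$ be an integer bound on its norm, with polynomially many bits. The product of the nonzero eigenvalues is, up to sign, a coefficient of the characteristic polynomial. It is therefore at least 1.

If a fraction $f$ of the eigenvalues lie in $(0,\lambda]$, it follows that $\lambda^f\Lambda\ge1$. Taking $\lambda=\Lambda^{-\lceil\epsilon^{-2}\rceil}$ gives $f\le\epsilon^2$. With $\beta=L/\lambda$ we get $\|e^{-\beta H}-\Pi_H\|_2^2\le2\epsilon^2$. The model $\beta H$ has bit length $\operatorname{poly}(|H|,1/\epsilon)$, so the first part applies. ∎

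The coefficient of the identity string gives the following estimates.

**Corollary 1.** *In the same time one can compute $2^{-n}\operatorname{Tr}e^{-H}$ and $2^{-n}\dim\ker H$ to additive error $\epsilon$, and $\operatorname{rank}H$ to relative error $\epsilon$.*

The last claim holds because $\operatorname{rk}H\ge2^{-k}$ whenever $H\ne0$. The rank is the dimension of the span of the ranges of the terms, so this is the quantum analogue of counting the solutions of a $k$-DNF.

## 5. Lower Bounds

The $O(L^k)$ qubits in Theorem 2(b) are necessary even for CNFs. Take $g$ address bits, of which at most $k-1$ may equal 1. For each set of $k-1$ address bits, add $g$ data bits that must be 0 when those address bits are all 1. Each data bit $i$ has $\|\Pi_H-E_i\Pi_H\|_2^2\ge2^{-2g-1}$. For $\epsilon^2$ below this value, an approximation must act on all $g\binom g{k-1}$ data bits.

The other lower bounds use clock Hamiltonians (Kitaev et al., 2002) with several registers, as in Caha et al. (2018). There are clock qubits and data qubits. A *move* exchanges two distinct patterns $\alpha,\alpha'$ on a few clock qubits while applying a unitary $V$ to the data. Its term is

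$$\big(|\alpha\rangle\langle\alpha|+|\alpha'\rangle\langle\alpha'|\big)\otimes I-|\alpha'\rangle\langle\alpha|\otimes V-|\alpha\rangle\langle\alpha'|\otimes V^\dagger\succeq0.$$

A vector $\sum_x|x\rangle\otimes\psi_x$ lies in its kernel exactly when $\psi_{x'}=V\psi_x$ for all clock strings $x,x'$ related by the move.

We store a point of $[g]^q$ in $q$ registers of $g$ qubits, each holding a single 1. We list these points in a cyclic Gray code, so consecutive points differ in one coordinate. Recognizing a point then involves $q$ qubits, and stepping to the next involves $q+1$.

### 5.1 High Degree Is Necessary

*Proof of Theorem 3.* Let $g\ge4$. The clock consists of:

* a prefix $u\in[g]^{k-3}$, with values listed as $u^1,u^2,\dots$ (there is one empty prefix if $k=3$);
* position qubits $a_1,\dots,a_g$ and $b_1,\dots,b_{g-1}$;
* work qubits $y_1,\dots,y_g$;
* two chains $p^s_0,\dots,p^s_g$, for $s\in\{0,1\}$.

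This makes $m=(k+2)g+1$ clock qubits. There is a data qubit for each triple $(u,j,i)$ with $2\le j\le g-1$ and $i\in[g]$, at least $g^{k-1}/2$ in all. The moves are listed below. Only the first kind acts on the data.

1. If the prefix is $u$ and $a_j=1$, where $2\le j\le g-1$, flip $y_i$ and apply $\sigma^z$ to data qubit $(u,j,i)$.
2. For $j<g$ and $s=j\bmod2$, exchange $100$ and $011$ on $(a_j,b_j,p^s_0)$. Do the same on $(a_{j+1},b_j,p^s_g)$.
3. If $y_i=s$, exchange $10$ and $01$ on $(p^s_{i-1},p^s_i)$.
4. For $t<g^{k-3}$, exchange the prefixes $u^t$ and $u^{t+1}$. This requires $a_g=1$ if $t$ is odd and $a_1=1$ if $t$ is even.

Each term has width at most $k$. Let $H$ be their sum. Let $x_0$ be the clock string with prefix $u^1$, $a_1=1$, $y=1\cdots1$, and zeros elsewhere. Let $\Omega$ be its component in the graph of moves.

At a position $a_j$ with $2\le j\le g-1$, the string $y$ ranges over a cube. To pass from $a_j$ to $a_{j+1}$, a token must cross the chain $s=j\bmod2$ while $y$ is frozen. It gets through only if $y=s\cdots s$, and otherwise reaches a dead end. At $a_1$ and $a_g$ the string $y$ is also frozen, and the prefix can change.

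So $\Omega$ is a sequence of cubes, one for each pair $(u,j)$, joined by paths at opposite corners and carrying some dead-end paths. Every cycle lies in one cube and flips each $y_i$ an even number of times. Hence the product $V_x$ of the data operators along a path from $x_0$ to $x$ does not depend on the path. At the far end $x_1$ of the sequence, $V_{x_1}$ is $\sigma^z$ on every data qubit.

The operator $H$ is block diagonal over the components. Its kernel on $\Omega$ consists of the vectors $\sum_{x\in\Omega}|x\rangle\otimes V_x\psi$. The $(x_1,x_0)$ block of $\Pi_H$ is therefore $V_{x_1}/|\Omega|$. It follows that the strings with data part $V_{x_1}$ carry squared coefficient mass at least $2^{-m}|\Omega|^{-2}\ge2^{-3m}$.

All these strings have degree at least $g^{k-1}/2$. Choose the largest $g$ with $2^{-3m}>\epsilon^2$, so that $g=\Theta(L)$. The claim for $e^{-\beta H}$ follows because $e^{-\beta H}\to\Pi_H$ as $\beta\to\infty$. ∎

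### 5.2 A Barrier to Faster Algorithms

A much smaller exponent in Corollary 1 would speed up trace estimation, the defining task of the one-clean-qubit model.

**Theorem 6.** *Let $k\ge5$ and $b>0$. Suppose that $\tau(e^{-H})$ can be computed to additive error $\epsilon$, for all models of width $k$, in time $\operatorname{poly}(|H|)\cdot2^{O(L^b)}$. Then for every circuit $U$ of $T$ rational two-qubit gates, $\operatorname{Re}\tau(U)$ can be computed within $1/10$ in time $2^{O(T^{b/(k-3)})}$.*

*Proof.* Put $q=k-3$. Pad the circuit with identities so that $T=g^q$ and $T$ exceeds a large constant. Arrange $[g]^q$ in a cycle, and let move $t$ apply gate $t$. These terms have width $q+3=k$. Multiply them by $\gamma T^2$, for a constant $\gamma>0$ chosen below. For every pair of qubits in the same register, add the term $\Lambda|11\rangle\langle11|$.

The number of ones in each register is conserved. Sectors in which some register has two or more ones contribute at most $e^{-\Lambda}$ to $\tau(e^{-H})$. Among the remaining sectors, those with an empty register have $H=0$, and they contribute exactly $((g+1)^q-g^q)2^{-qg}$.

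On the last sector, $H$ is a direct sum of cycle Laplacians twisted by the eigenphases $\phi$ of $U$. Its contribution is $2^{-qg}$ times the average over $\phi$ of

$$\sum_{j\bmod T}\exp\Big(-\gamma T^2\big(2-2\cos\tfrac{\phi+2\pi j}T\big)\Big).$$

We have $2-2\cos x\ge4x^2/\pi^2$ on $[-\pi,\pi]$. So as $T\to\infty$, this sum converges uniformly in $\phi$ to $\sum_{j\in\mathbb Z}e^{-\gamma(\phi+2\pi j)^2}$. By Poisson summation, the limit is

$$(4\pi\gamma)^{-1/2}\Big(1+2e^{-1/(4\gamma)}\big(\cos\phi+O(e^{-3/(4\gamma)})\big)\Big).$$

Fix a small rational $\gamma$. Take $\epsilon$ to be a small constant times $2^{-qg}$, and set $\Lambda=L$. An $\epsilon$-estimate of $\tau(e^{-H})$ then determines the average of $\cos\phi$ within $1/10$. This average is $\operatorname{Re}\tau(U)$, and $L=O(T^{1/q})$. ∎

## 6. Conclusion

Low-degree concentration survives the loss of commutativity. It holds for positive semidefinite terms of constant width, on every interaction graph and at every temperature, and it yields a quasi-polynomial classical algorithm with additive error. The rate does change: the worst-case degree lies between $L^{k-1}$ and $L^k$, compared with $L$ for classical models. We leave the remaining factor of $L$ open.

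## References

Barthe, F. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

Brandão, F. *Entanglement Theory and the Quantum Simulation of Many-Body Physics.* PhD thesis, Imperial College London, 2008.

Bravyi, S. Efficient algorithm for a quantum analogue of 2-SAT. arXiv:quant-ph/0602108, 2006.

Bravyi, S., Chowdhury, A., Gosset, D., and Wocjan, P. Quantum Hamiltonian complexity in thermal equilibrium. *Nature Physics*, 2022.

Caha, L., Landau, Z., and Nagaj, D. Clocks in Feynman's computer and Kitaev's local Hamiltonian. *Phys. Rev. A*, 2018.

Chowdhury, A., Somma, R., and Subaşı, Y. Computing partition functions in the one-clean-qubit model. *Phys. Rev. A*, 2021.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Diakonikolas, I., Servedio, R., Tan, L.-Y., and Wan, A. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. *CCC*, 2010.

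Erdős, P. and Rado, R. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

Gopalan, P., Meka, R., and Reingold, O. DNF sparsification and a faster deterministic counting algorithm. *Comput. Complexity*, 2013.

Harrow, A., Mehraban, S., and Soleimanifar, M. Classical algorithms, correlation decay, and complex zeros of partition functions of quantum many-body systems. *STOC*, 2020.

Håstad, J. *Computational Limitations of Small-Depth Circuits.* MIT Press, 1987.

Kitaev, A., Shen, A., and Vyalyi, M. *Classical and Quantum Computation.* AMS, 2002.

Knill, E. and Laflamme, R. Power of one bit of quantum information. *Phys. Rev. Lett.*, 1998.

Lieb, E. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 1973.

Linial, N., Mansour, Y., and Nisan, N. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.

Lück, W. Approximating $L^2$-invariants by their finite-dimensional analogues. *GAFA*, 1994.

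Mansour, Y. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *JCSS*, 1995.

Montanaro, A. and Osborne, T. Quantum Boolean functions. *Chicago J. Theoret. Comput. Sci.*, 2010.

Nadimpalli, S., Parham, N., Vasconcelos, F., and Yuen, H. On the Pauli spectrum of QAC0. *STOC*, 2024.

Putterman, H., Zlokapa, A., and Cotler, J. When quantum thermal states look classical. arXiv:2607.28536, 2026.

Rouzé, C., Wirth, M., and Zhang, H. Quantum Talagrand, KKL and Friedgut's theorems and the learnability of quantum Boolean functions. *Commun. Math. Phys.*, 2024.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Xue, Y., Ermon, S., Le Bras, R., Gomes, C., and Selman, B. Variable elimination in the Fourier domain. *ICML*, 2016. arXiv:1508.04032.

## Supplementary Materials

### Proof of Lemma 2

We follow the method of Tropp (2012), with partial traces in place of expectations. It rests on a theorem of Lieb (1973): for Hermitian $Z$, the map $A\mapsto\tau\exp(Z+\log A)$ is concave on positive definite matrices.

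If $Z$ is the identity on qubit $i$, this map is invariant under conjugating $A$ by a Pauli matrix on $i$. Averaging over the four conjugations gives, for Hermitian $X$,

$$\tau\exp(Z+X)\le\tau\exp\big(Z+\log E_ie^X\big).\tag{5}$$

Number the qubits outside $B$ as $1,\dots,m$, and define

$$\nu_i=\sum_{a:\,i\in T_a}\mu_a,\qquad X_i=E_{\{i+1,\dots,m\}}\sum_{a:\,i\in T_a}Y_a,\qquad D_i=X_i-E_iX_i.$$

By telescoping, $\Delta=\sum_iD_i$. Each $D_i$ acts on $B\cup\{1,\dots,i\}$ and has $E_iD_i=0$.

By (2), both $X_i$ and $E_iX_i$ lie between $0$ and $4^k\nu_i\preceq4^k\theta I$. Hence $\|D_i\|\le4^k\theta$, and

$$D_i^2\preceq2X_i^2+2(E_iX_i)^2\preceq2\cdot4^k\theta\,(X_i+E_iX_i)\preceq4\cdot16^k\theta\,\nu_i.$$

Let $|\lambda|\le1/(\kappa\theta)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and the logarithm is operator monotone,

$$\log E_ie^{\lambda D_i}\preceq4\cdot16^k\theta\lambda^2\nu_i.$$

Apply (5) for $i=m,m-1,\dots,1$, using this bound and the monotonicity of $\tau\exp$ each time. This is allowed because every $\nu_i$ acts on $B$. As $\sum_i\nu_i\preceq kI$, we obtain

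$$\tau e^{\lambda\Delta}\le e^{\kappa\theta\lambda^2}.$$

Taking $\lambda=-1/(4\kappa\theta)$ gives the tail bound. For the moment bound, use $|x|^p\le(p/(e\lambda))^p(e^{\lambda x}+e^{-\lambda x})$ with $\lambda=\sqrt{p/(\kappa\theta)}$. This yields $\tau|\Delta|^p\le2(\kappa\theta p)^{p/2}$. ∎

### Proof of Lemma 1

The separation into heavy and light variables is in the spirit of Diakonikolas et al. (2010). We first equalize interactions of very different strengths. The next lemma adapts the leverage-reducing reweighting of Cohen et al. (2015) to overlapping sets, using a log-determinant potential as in Barthe (1998).

**Lemma 4.** *Let $m_a\succeq0$ be $D\times D$ matrices, let $T_a$ be sets of size at most $k$, and let $\delta>0$ and $r\ge1$. There are weights $x_a\in(0,1]$ and a set $J_0$, with $|J_0|\le2kDr$, such that $x_a=1$ whenever $T_a\cap J_0=\emptyset$, and*

$$\sum_{a:\,i\in T_a}x_am_a\preceq\frac4rA\quad\text{for every }i,\qquad\text{where }A=\delta I+\sum_ax_am_a.$$

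*For rational data they can be found in time polynomial in $r$ and the input length.*

*Proof.* Maintain integers $t_i\ge0$, initially zero. Set

$$x_a=2^{-\sum_{i\in T_a}t_i},\qquad A_i=\sum_{a:\,i\in T_a}x_am_a,\qquad\rho_i=\operatorname{Tr}(A^{-1}A_i),\qquad\Phi=\log\det A+\frac1r\sum_it_i.$$

Perform the following updates for as long as one applies. Their effect on $\Phi$ follows from $\log\det(I+X)\le\operatorname{Tr}X$.

* If $\rho_i>4/r$, increase $t_i$ by one. Then $A$ becomes $A-A_i/2$, and $\Phi$ changes by at most $-\rho_i/2+1/r<-1/r$.
* If $t_i>0$ and $\rho_i<1/(2r)$, decrease $t_i$ by one. Then $A$ becomes $A+A_i$, and $\Phi$ changes by at most $\rho_i-1/r<-1/(2r)$.

Since $\Phi\ge D\log\delta$, there are at most $2rD\log(1+\|\sum_am_a\|/\delta)$ updates. This also bounds the bit lengths of the weights.

At the end, $A_i\preceq\rho_iA\preceq(4/r)A$ for all $i$. Every element of $J_0=\{i:t_i>0\}$ has $\rho_i\ge1/(2r)$, while $\sum_i\rho_i\le kD$. So $|J_0|\le2kDr$. ∎

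**Choosing $J$.** Put $b=k2^kr$ and $\delta=1/(2b^{k-1})$. We build a tree like the one in the proof of the sunflower lemma (Erdős & Rado, 1960). A node $v$ has a *core* $B_v$, whose size is the depth of $v$. It also has a family $\mathcal F_v$ of terms with $S_a\supsetneq B_v$. The root has the empty core and all terms with $S_a\ne\emptyset$.

At node $v$, apply Lemma 4 to the sets $T_a=S_a\setminus B_v$ and the matrices $m_a=E_{T_a}h_a$, for $a\in\mathcal F_v$. Regard these as matrices on the core, so that $D\le2^{k-1}$. We obtain weights $x_a$, a matrix $A_v$, and a set $J_v$ with $|J_v|\le b$.

A term *stops* at $v$ if $T_a\cap J_v=\emptyset$. Otherwise, let $i$ be the least element of $T_a\cap J_v$. If $S_a=B_v\cup\{i\}$, the term leaves the construction. If not, it joins the family of the child with core $B_v\cup\{i\}$.

All nodes have depth at most $k-1$, so there are at most $2b^{k-1}$ of them. The set $J=\bigcup_vJ_v$ has size at most $2b^k$ and contains every core. Every term with $S_a\not\subseteq J$ stops at some node.

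**Bounding a light qubit.** Let $i\notin J$, and let a term with $i\in S_a$ stop at $v$. Then $i\in T_a$ and $x_a=1$. By (2), $h_a\preceq4^km_a$. Since $m_a$ acts on $J$, we also have $E_{J^c}h_a\preceq4^km_a$. Lemma 4 now gives

$$\sum_{a:\,i\in S_a}E_{J^c}h_a\preceq\frac{4^{k+1}}r\sum_vA_v.\tag{6}$$

**Choosing $R$.** At node $v$, apply Lemma 2 with $B=B_v$, $\theta=4/r$ and

$$Y_a=x_aA_v^{-1/2}(E_{J^c}h_a)A_v^{-1/2}\qquad(a\in\mathcal F_v).$$

Here $\mu_a=x_aA_v^{-1/2}m_aA_v^{-1/2}$, so the hypotheses follow from Lemma 4. The resulting operator $\Delta_v$ satisfies

$$A_v^{1/2}(I+\Delta_v)A_v^{1/2}=\delta I+\sum_{a\in\mathcal F_v}x_aE_{J^c}h_a\succeq0.$$

The projector $Q_v=\mathbf 1[\Delta_v<-\frac12]$ has $\tau(Q_v)\le e^{-r/(64\kappa)}$. Because $I+\Delta_v\succeq0$, we have $I\preceq2(I+\Delta_v)+Q_v$. Conjugating by $A_v^{1/2}$ and using $x_a\le1$ gives

$$A_v\preceq2\delta I+2\sum_{a\in\mathcal F_v}E_{J^c}h_a+A_v^{1/2}Q_vA_v^{1/2}.$$

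Each term lies in at most $k$ families. Summing over $v$, we find

$$X:=\sum_vA_v-2I-2kM\preceq\sum_vA_v^{1/2}Q_vA_v^{1/2}.$$

Let $R$ be the positive part of $X$. It acts on $J$. The number of positive eigenvalues of $X$ is at most the rank of the right side, so

$$\operatorname{rk}R\le2b^{k-1}e^{-r/(64\kappa)}\le e^{-r/(128\kappa)}$$

once $r$ exceeds a constant.

Finally, $X\preceq R$ gives $\sum_vA_v\preceq2k(I+M+R)$. Substituting this into (6) proves the inequality of Lemma 1. The construction makes $\operatorname{poly}(r)$ calls to Lemma 4, so $J$ and the terms of $X$ are computed in time $\operatorname{poly}(|H|,r)$. ∎
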